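\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,parskip}
\usepackage[small]{titlesec}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\curl}{\operatorname{curl}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}

\title{\Large Observer and controller design for wall-bounded flows of bounded dissipation, with the Landau--Lifshitz number of sensors and actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimation and control are studied for the forced three-dimensional Navier--Stokes equations in a smooth bounded domain of unit volume with no-slip walls. The flows considered are those whose spatially averaged dissipation rate never exceeds a given value, with Kolmogorov length $\eta\le 1$. It is shown that $O(\eta^{-3})$ fixed, spatially distributed linear sensors, sampled sufficiently fast, give a globally exponentially convergent observer. The observer solves one convex program per sample, and its gain from suitably normalized data errors is an absolute constant. The same number of fixed distributed actuators stabilizes each such flow locally. Among designs with bounded gain, both counts are optimal up to a constant factor. By comparison, linear output injection certified by the energy of the error needs at least a constant times $\eta^{-12}$ sensors.
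\end{abstract}

\section{Introduction}

A basic question in flow control is how many sensors are needed to reconstruct a flow, and how many actuators to stabilize it. It is studied here for the incompressible Navier--Stokes equations in a bounded domain $\Omega\subset\R^3$ with $C^\infty$ boundary and no-slip walls. In units for which the viscosity and the volume of $\Omega$ equal one,
\begin{equation}\label{sys}
\dot u=Au+N(u)u+f,\qquad y=Cu,\qquad t\ge0,
\end{equation}
where $A=\PP\Delta$, $N(b)w=-\PP(b\cdot\nabla)w$, $\PP$ is the Leray projector and $C$ is a fixed linear map into $\R^p$. The non-linearity is energy preserving: $\ip{w}{N(b)w}=0$.

Wynn and Goulart \cite{WG} used this property to design observers by convex programming for finite-dimensional models whose state is confined to a ball. For a nine-state shear flow model with six outputs, they certified local but not global convergence. A recent development is \cite{OW}. We treat the full equations, for flows confined to the ball
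\[
\B:=\{v\in V:\|\nabla v\|\le M\},\qquad M\ge1,
\]
where $V$ is the space of divergence-free fields in $H^1_0(\Omega)^3$. Since $\|\nabla u\|^2$ is the spatially averaged dissipation rate, the Kolmogorov length and time associated with $\B$ are
\[
\eta:=M^{-1/2},\qquad T:=M^{-1}.
\]
The heuristic of Landau and Lifshitz \cite{LL} assigns $\eta^{-3}=M^{3/2}$ degrees of freedom to such a flow.

Rigorous sensor counts descend from the determining modes of Foias and Prodi \cite{FP} and are of two kinds. Those of the first kind use only a bound on $\|\nabla u\|$. They apply to determining modes \cite{CDK} and, as shown in \cite{BP}, to the nudging observer of \cite{AOT}. Their drawback is that wavenumbers up to order $M^2$ must be resolved, which takes of order $M^6=\eta^{-12}$ sensors. Even for the attractor dimension in a periodic box, the corresponding bound of \cite{GibT} is $\eta^{-24/5}$.

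Results of the second kind recover the exponent $3$ by changing the meaning of $\eta$. In \cite{CDT,CFMT,HT} it is defined through the maximum of $|\nabla u|$ over the domain. In \cite{CD} it is corrected by an intermittency dimension, and the resolution varies with time and with the solution. These lengths can be far smaller than $\eta$ when the dissipation is concentrated. For control, finitely many actuators are known to stabilize a time-dependent flow locally \cite{BRS}, and numbers of localized actuators and outputs for semiglobal stabilization are studied in \cite{Semi}. We are not aware of a published bound of order $\eta^{-3}$ for fixed sensors or actuators that serve all flows in $\B$.

The obstacle is that a flow in $\B$ may contain an active eddy of size $M^{-2}$ at any position. However, it cannot contain many at once, which suggests compressed sensing \cite{CT,Don}. To use that idea one must show that the estimation error remains compressible despite advection, pressure and walls. This is done in Theorem \ref{thm:smooth}, and it leads to the following results.
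\begin{enumerate}
\item There are $O(\eta^{-3})$ sensors, depending only on $\Omega$ and $M$, and an observer with sampling interval of order $M^{-4}$, which converges globally and exponentially to every flow in $\B$ with known force. It is robust to errors in the force and the outputs (Theorem \ref{thm:obs}).
\item The same fields, used as actuators, stabilize every flow in $\B$ locally. For flows in $\frac12\B$ this can be done by output feedback (Theorem \ref{thm:ctrl}).
\item Any design for the whole class with gain $\Gamma\ge1$, in the sense of Section \ref{sec:cells}, needs at least $c_\epsilon\Gamma^{-\epsilon}\eta^{-3}$ sensors or actuators, for every $\epsilon>0$ (Theorem \ref{thm:lower}).
\end{enumerate}
Confinement to $\B$ is an assumption on the flow. The sensors are weighted averages over the domain, not point probes.

\textbf{Notation}: $H$ is the closure of $V$ in $L^2(\Omega)^3$, and $D(A)=V\cap H^2$. The $L^q$ norm is $\|\cdot\|_q$, and $\|\cdot\|:=\|\cdot\|_2$. Fields on $\Omega$ are extended by zero, and $\nabla u$ is the Jacobian matrix. We write $\rho(z):=\operatorname{dist}(z,\partial\Omega)$ and $\Omega_\ell:=\{z\in\Omega:\rho(z)<\ell\}$. The ball of radius $r$ about $z$ is $B_r(z)$, and $G_\sigma$ is the heat kernel on $\R^3$ at time $\sigma$. As in \cite{WG},
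\[
A_bw:=Aw+N(b)w+N(w)b .
\]
For $g\in D(A)'$ let
\[
\|g\|_*:=\sup\{\ip g\phi:\phi\in D(A),\ \|\phi\|_\infty\le1\}.
\]
Then $\|g\|_*\le\|g\|_1\le\|g\|$ for functions, and $\|N(w)b\|_*\le\|w\|\|\nabla b\|$. Solutions of evolution equations are continuous in $H$, locally Lipschitz in $D(A)'$, and satisfy their equation in $D(A)'$. A \emph{flow} is a solution of \eqref{sys} that is locally bounded in $V$, with $f$ locally bounded in $H$. Suprema in time are essential suprema. The constant in $\lesssim$ depends only on $\Omega$ and on fixed exponents, never on $M$.

\section{Observer and Controller Design}

The designs below apply to flows that satisfy the following assumption, which we call \emph{admissible}.
\begin{itemize}
\item[(A1)] $u(t)\in\B$ for all $t\ge0$.
\end{itemize}
Freezing the first argument of $N$ turns \eqref{sys} into a linear equation. The errors that arise will therefore solve
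\begin{equation}\label{oseen}
\dot w=Aw+N(b)w+g,
\end{equation}
with $b$ bounded in $V$ and $\|g\|_*$ bounded. For such a solution put
\[
h(t):=\bigl(M+\|\nabla b(t)\|\bigr)\|w(t)\|+\|g(t)\|_* .
\]
We first show that the recent history of $h$ controls more than $3/2$ derivatives of $w$ in $L^1$. This determines the sensors, in Proposition \ref{prop:sens}. The main results are then Theorems \ref{thm:obs} and \ref{thm:ctrl}.

Three classical facts are used. For $1<q<\infty$, the projector $\PP$ is bounded on $L^q$ and $A$ generates a bounded analytic semigroup on $\PP L^q$ \cite{Giga}. On that space $A$ is invertible, with $\|\psi\|_{W^{2,q}}\lesssim\|A\psi\|_q$ \cite{Galdi}. Finally, Hardy's inequality gives $\|b/\rho\|\lesssim\|\nabla b\|$ for $b\in V$.

\subsection{An estimate near the wall}

The drift $b$ may be large, but it vanishes at the wall. In a wall layer it can therefore be treated as a source for the Stokes equations.

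\begin{lem}\label{lem:wall}
Fix $\frac12<\alpha<\beta<1$. If $w$ solves \eqref{oseen} on $[t-T/2,t]$ and $0<\ell\le2$, then
\[
\|w(t)\|_{L^1(\Omega_\ell)}\lesssim\Bigl(\frac{\ell^2}T\Bigr)^{\alpha}\Bigl(\|w(t)\|+\int_0^{T/2}(T/s)^{\beta}h(t-s)\,ds\Bigr).
\]
\end{lem}

\begin{proof}
Choose $q$ so large that $\epsilon:=3/(2q)$ satisfies $\epsilon\le\beta-\frac12$ and $4\epsilon\alpha\le\beta-\alpha$. Let $\phi\in C_c^\infty(\Omega_\ell)^3$ with $|\phi|\le1$, and set $\psi(s):=e^{sA}\PP\phi$. We claim that
\begin{equation}\label{kernel}
\|\psi(s)\|_\infty+\|\rho\nabla\psi(s)\|_\infty\lesssim k(s):=\ell^{-2\epsilon}(\ell^2/s)^\beta,\qquad s>0.
\end{equation}
If $v\in W^{2,1}(\Omega)$ vanishes on $\partial\Omega$, integration along normals gives $\int_{\Omega_\ell}|v|\lesssim\ell^2\|v\|_{W^{2,1}}$. Taking $v=A^{-1}\PP\xi$ with $\xi\in L^{q'}$ shows, by duality, that $\|A^{-1}\PP\phi\|_q\lesssim\ell^2$. Also $\|\PP\phi\|_q\lesssim1$. With $\mu:=\min(1,\ell^2/s)$, analyticity gives
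\[
\|\psi(s)\|_q\lesssim\mu,\qquad\|\psi(s)\|_{W^{2,q}}\lesssim\mu/s .
\]
By the Gagliardo--Nirenberg inequalities, $\|\psi\|_\infty\lesssim\mu s^{-\epsilon}$ and $\|\nabla\psi\|_\infty\lesssim\mu s^{-1/2-\epsilon}$. Considering $s\le\ell^2$ and $s\ge\ell^2$ separately, we obtain
\[
\|\psi(s)\|_\infty+(\ell+\sqrt s)\|\nabla\psi(s)\|_\infty\lesssim k(s).
\]

It remains to bound $\rho\nabla\psi$ at points $z$ with $r:=\rho(z)\ge2\ell+\sqrt s$. Extend $\psi$ by zero to negative times. The ball $B_{r/2}(z)$ misses the support of $\phi$. Testing the Stokes equations with $\curl\curl\Xi$, for $\Xi\in C_c^\infty(B_{r/2}(z)\times\R)^3$, therefore shows that $\Delta\psi$ solves the heat equation in $B_{r/2}(z)\times\R$.

In the cylinder $Q:=B_{r/2}(z)\times(s-r^2,s+r^2)$, an interior value of a solution of the heat equation is its integral against a smooth compactly supported kernel, obtained by cutting off the heat kernel. Moving $\Delta$ on to this kernel and scaling gives
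\[
\sup_{B_{r/4}(z)}|\Delta\psi(s)|\lesssim r^{-7}\int_Q|\psi|\lesssim r^{-4}\int_0^{2r^2}k\lesssim r^{-2}k(r^2)\le r^{-2}k(s).
\]
The interior gradient estimate for Poisson's equation \cite[Thm.~3.9]{GT} states that $r|\nabla\psi(z)|\lesssim\|\psi\|_\infty+r^2\sup_{B_{r/4}(z)}|\Delta\psi|$. This proves \eqref{kernel}.

Let $\chi(s):=1-2s/T$. Differentiating $\chi(s)\ip{w(t-s)}{\psi(s)}$ gives
\[
\ip{w(t)}\phi=\int_0^{T/2}\Bigl(\chi\ip g\psi+\chi\ip w{(b\cdot\nabla)\psi}+2M\ip w\psi\Bigr)ds,
\]
where $w,b,g$ are evaluated at $t-s$. The middle term is at most $\|w\|\,\|b/\rho\|\,\|\rho\nabla\psi\|_\infty$. Hardy's inequality and \eqref{kernel} yield
\[
\|w(t)\|_{L^1(\Omega_\ell)}\lesssim\ell^{-2\epsilon}(\ell^2/T)^\beta\int_0^{T/2}(T/s)^\beta h(t-s)\,ds .
\]
By Cauchy--Schwarz, also $\|w(t)\|_{L^1(\Omega_\ell)}\lesssim\ell^{1/2}\|w(t)\|$. Take the geometric mean of these two bounds with weights $\alpha/\beta$ and $1-\alpha/\beta$. The remaining power of $\ell$ is non-negative by the choice of $\epsilon$.
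\end{proof}

\subsection{Compressibility of the error}

Fix $\gamma\in(\frac34,1)$ and $a:=\frac12(\frac34+\gamma)$, and define the Besov seminorm
\[
[w]:=\sup_{0<\sigma\le T}(T/\sigma)^a\|w-G_\sigma*w\|_{L^1(\R^3)} .
\]
Away from the wall we use the $L^1$ counterpart of energy preservation, $\int b\cdot\nabla|U|=0$, together with a commutator estimate of the type introduced in \cite{DL}.

\begin{thm}\label{thm:smooth}
If $w$ solves \eqref{oseen} on $[t-T,t]$, then
\[
[w(t)]\lesssim\|w(t)\|+\mathcal I,\qquad\mathcal I:=\int_0^T(T/s)^\gamma h(t-s)\,ds .
\]
\end{thm}

\begin{proof}
Take $\tilde\rho\in C^\infty(\overline\Omega)$ with $\rho\le\tilde\rho\lesssim\rho$, and a smooth $\Theta$ equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. For $0<\sigma\le2$ let $\theta_\sigma:=\Theta(\tilde\rho/\sqrt\sigma)\in C_c^\infty(\Omega)$. Then $\theta_\sigma=1$ on $\Omega\setminus\Omega_{\sqrt\sigma}$, and $|\nabla^j\theta_\sigma|+\sigma|\nabla^j\partial_\sigma\theta_\sigma|\lesssim\sigma^{-j/2}$ for $j\le4$.

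Define $W(t,\sigma):=G_\sigma*(\theta_\sigma\Delta w(t))$. Since $w$ is divergence free, for a unit vector $\xi$ we have
\[
W(t,\sigma,x)\cdot\xi=\ip{w(t)}{\Phi(x,\cdot)},\qquad\Phi(x,z):=-\curl_z\curl_z\bigl(\theta_\sigma(z)G_\sigma(x-z)\xi\bigr).
\]
The field $\Phi(x,\cdot)$ belongs to $D(A)$. Hence $F:=(\partial_t-\partial_\sigma+b(x)\cdot\nabla_x)W$ satisfies
\begin{equation}\label{three}
F\cdot\xi=\ip g\Phi+\ip w{(\Delta_z-\partial_\sigma)\Phi}+\ip w{(b(z)\cdot\nabla_z+b(x)\cdot\nabla_x)\Phi}.
\end{equation}
Each component of $\Phi$ is a linear combination of products $\partial^i\theta_\sigma(z)\,(\partial^jG_\sigma)(x-z)$ with $|i|+|j|=2$. We bound the three terms of \eqref{three} in $L^1(dx)$.

If $\varsigma(x)$ is the sign of the first term, its norm is $-\ip g{\curl\curl(\theta_\sigma(G_\sigma*\varsigma)\xi)}\lesssim\sigma^{-1}\|g\|_*$.

In the second term, the heat equation for $G_\sigma$ leaves only products in which $\theta_\sigma$ is differentiated. Its norm is therefore $\lesssim\sigma^{-2}\|w\|_{L^1(\Omega_{\sqrt\sigma})}$.

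In the third term, each product becomes
\[
\bigl(b(z)\cdot\nabla\partial^i\theta_\sigma\bigr)\partial^jG_\sigma+\partial^i\theta_\sigma\,\bigl(b(x)-b(z)\bigr)\cdot(\nabla\partial^jG_\sigma)(x-z).
\]
For the first part use $|\nabla\partial^i\theta_\sigma|\lesssim\sigma^{-|i|/2}/\rho$ and Hardy's inequality. For the second use $\|b(\cdot+r)-b\|\le|r|\|\nabla b\|$ and $\int|r||\nabla\partial^jG_\sigma(r)|\,dr\lesssim\sigma^{-|j|/2}$. Both contribute $\lesssim\sigma^{-1}\|w\|\|\nabla b\|$. Altogether,
\[
\|F(t,\sigma)\|_1\lesssim\sigma^{-1}h(t)+\sigma^{-2}\|w(t)\|_{L^1(\Omega_{\sqrt\sigma})},\qquad M\|W(t,\sigma)\|_1\lesssim\sigma^{-1}h(t).
\]

Now fix $\sigma\le T$ and let $U(s):=W(t-s,\sigma+s)$. This function is smooth in $x$ and Lipschitz in $s$ with values in $L^1$, and $\partial_sU=b\cdot\nabla U-F$. Since $\int b\cdot\nabla|U|=0$, we have $\frac d{ds}\|U\|_1\ge-\|F\|_1$. Multiplying by $1-2s/T$ and integrating gives
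\begin{equation}\label{Wbound}
\|W(t,\sigma)\|_1\lesssim\int_0^{T/2}\Bigl(\frac{h(t-s)}{\sigma+s}+\frac{\|w(t-s)\|_{L^1(\Omega_{\sqrt{\sigma+s}})}}{(\sigma+s)^2}\Bigr)ds .
\end{equation}
Apply Lemma \ref{lem:wall} with $\alpha=1+a-\gamma$ and $\beta=(1+\alpha)/2$. Both $(\sigma+s)^{-1}$ and $T^{1-\alpha}(\sigma+s)^{\alpha-2}$ are at most $\sigma^{a-1}T^{-a}(T/s)^\gamma$. The integrand in \eqref{Wbound} is therefore
\[
\lesssim\sigma^{a-1}T^{-a}(T/s)^\gamma\Bigl(h(t-s)+M\int_0^{T/2}(T/s')^\beta h(t-s-s')\,ds'\Bigr).
\]
For $r\le T$ we have $M\int_0^r(T/s)^\gamma(T/(r-s))^\beta ds\lesssim(T/r)^{\gamma+\beta-1}\le(T/r)^\gamma$. Hence $\|W(t,\sigma)\|_1\lesssim\sigma^{a-1}T^{-a}\mathcal I$.

Finally, moving $\Delta$ on to $(1-\theta_\sigma)G_\sigma(x-\cdot)$ and using Lemma \ref{lem:wall} with $(\alpha,\beta)=(a,\gamma)$ gives
\[
\|\Delta G_\sigma*w(t)-W(t,\sigma)\|_1\lesssim\sigma^{-1}\|w(t)\|_{L^1(\Omega_{\sqrt\sigma})}\lesssim\sigma^{a-1}T^{-a}(\|w(t)\|+\mathcal I).
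\]
The theorem follows from $G_\sigma*w-w=\int_0^\sigma\Delta G_{\sigma'}*w\,d\sigma'$.
\end{proof}

\subsection{Choice of sensors}

If $C:H\to\R^p$ is bounded and onto, then $C(D(A))=\R^p$. Outputs are measured in the norm
\begin{equation}\label{ynorm}
|y|:=\min\{\|v\|+T\|Av\|:v\in D(A),\ Cv=y\}.
\end{equation}
Thus $|y|$ is the size of the smallest field, smooth on the scale $\eta$, that produces the reading $y$.

We use the theorem of Kashin \cite{Kas}, in the form due to Garnaev and Gluskin \cite{GG}. For integers $1\le m<n$, it provides a subspace of $\R^n$ of codimension at most $m$ on which $\|x\|_{\ell^2}\lesssim(\log(en/m)/m)^{1/2}\|x\|_{\ell^1}$. Consequently, for fixed $\epsilon>0$ and every real $m>0$, there is a subspace of codimension at most $m$ on which
\begin{equation}\label{kashin}
\|x\|_{\ell^2}\lesssim n^{-1/2}(n/m)^{1/2+\epsilon}\|x\|_{\ell^1}.
\end{equation}
For $m<1$ take $\R^n$, and for $m\ge n$ take $\{0\}$. Applying such a bound scale by scale is the standard way to estimate widths of Besov balls; compare \cite{Don}.

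\begin{prop}\label{prop:sens}
For each $\delta\in(0,1)$ there is a bounded linear map $C$ of $H$ onto $\R^p$, with $p\le K(\Omega,\gamma,\delta)M^{3/2}$, such that every solution of \eqref{oseen} on $[t-T,t]$ satisfies
\begin{equation}\label{squeeze0}
\|w(t)\|\le2|Cw(t)|+\delta(1-\gamma)\int_0^T(T/s)^\gamma h(t-s)\,ds .
\end{equation}
\end{prop}

\begin{proof}
Since $a>\frac34$, we can fix $\epsilon>0$ with $(3+4\epsilon)(\frac12+\epsilon)<2a$. For $\lambda\in(0,\frac12)$ and $j\ge0$ let
\[
\sigma_j:=4^{-j}\lambda^2T,\qquad\ell_j:=\lambda2^{-\epsilon j}\sqrt{\sigma_j},\qquad m_j:=2^{-\epsilon j}\ell_0^{-3}.
\]
Any $w\in H$ is the $L^2$ sum of $w_0:=G_{\sigma_0}*w$ and $w_j:=G_{\sigma_j}*(w-G_{3\sigma_j}*w)$, $j\ge1$. Let $\mathcal E_j$ be averaging over those cubes of a grid of side $\ell_j$ that meet $\Omega$. Its range has dimension $n_j$, comparable to $\ell_j^{-3}$. By Poincar\'e's inequality,
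\[
\|w_j-\mathcal E_jw_j\|_{L^2(\Omega)}\lesssim\ell_j\|\nabla w_j\|\lesssim\lambda2^{-\epsilon j}\|w\|.
\]
Define $\ker C$ by requiring that $\mathcal E_0w_0=0$ and that, for $j\ge1$, the cube averages of $w_j$ lie in a subspace satisfying \eqref{kashin} with $(n,m)=(n_j,m_j)$. The number of conditions is at most $n_0+\sum m_j\lesssim\lambda^{-6}M^{3/2}$. Redundant ones are discarded, so that $C$ is onto.

For $w\in\ker C$ and $j\ge1$,
\[
\|\mathcal E_jw_j\|\lesssim(n_j/m_j)^{1/2+\epsilon}\|w_j\|_1\lesssim2^{(3+4\epsilon)(1/2+\epsilon)j}\,4^{-aj}\lambda^{2a}[w].
\]
Summing gives $\|w\|\lesssim\lambda\|w\|+\lambda^{2a}[w]$. So for any $\delta'>0$, a small $\lambda$ independent of $M$ gives $\|w\|\le\delta'[w]$ on $\ker C$.

For general $w$, let $v$ attain \eqref{ynorm} with $y=Cw$. The Laplacian of the zero extension of $v$ is a measure of mass $\lesssim\|v\|_{H^2}$. Hence $\|v-G_\sigma*v\|_1\lesssim\sigma\|Av\|$ and $[v]\lesssim T\|Av\|$. For small $\delta'$,
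\[
\|w\|\le\|v\|+\delta'[w-v]\le|Cw|+\delta'[w].
\]
Insert Theorem \ref{thm:smooth} and decrease $\delta'$ to obtain \eqref{squeeze0}.
\end{proof}

A first consequence needs only a time average of the dissipation, in place of (A1).

\begin{prop}\label{prop:moment}
Let $q>4$. There is a map $C$ with $p\le K(\Omega,q)M^{3/2}$ and the following property. If two flows $u_1,u_2$ have the same force, satisfy $Cu_1(t)=Cu_2(t)$ for all $t\ge0$, and
\[
\limsup_{t\to\infty}\frac1t\int_0^t\|\nabla u_i\|^q\,ds\le M^q,\qquad i=1,2,
\]
then $\|u_1(t)-u_2(t)\|\to0$ exponentially.
\end{prop}

\begin{proof}
Choose $\gamma\in(\frac34,1-\frac1q)$. The difference $w=u_1-u_2$ solves \eqref{oseen} with $b=u_2$ and $g=N(w)u_1$. Thus $h\le M\mu\|w\|$, where $\mu:=1+T\|\nabla u_1\|+T\|\nabla u_2\|$. By \eqref{squeeze0} and H\"older's inequality, $\varphi(t):=e^{Mt}\|w(t)\|^q$ satisfies
\[
\varphi(t)\le K_q\delta^qM\int_0^t\mu^q\varphi\,ds,\qquad t\ge T.
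\]
The upper time average of $\mu^q$ is at most $3^q$. If $K_q(3\delta)^q<\frac12$, Gronwall's inequality gives $\varphi(t)=O(e^{Mt/2})$.
\end{proof}

For the rest of this section, $C$ is the map of Proposition \ref{prop:sens} with $\gamma=7/8$ and $\delta=1/100$. Then $p\lesssim M^{3/2}$ and, whenever $b$ takes values in $\B$,
\begin{equation}\label{squeeze}
\|w(t)\|\le2|Cw(t)|+\tfrac1{100}\sup_{[t-T,t]}\bigl(2\|w\|+T\|g\|_*\bigr).
\end{equation}

\subsection{Globally convergent observers}

The sampling interval is fixed by a routine short-time estimate.

\begin{lem}\label{lem:short}
There is $\tau$ with $T^4\lesssim\tau\le T^4$ and $T/\tau\in\mathbb N$ for which the following holds. On any interval $[t',t'']$ of length at most $\tau$, the operator $\mathcal Jg(t):=\int_{t'}^te^{(t-s)A}g(s)\,ds$ satisfies
\begin{align*}
\|\mathcal JN(b)w\|&\le\tfrac T{16}\|\nabla b\|\|w\|,&\|\mathcal Jg\|&\le\tfrac T{16}\|g\|_*,\\
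\|\nabla\mathcal JN(b)w\|&\le\tfrac T{16}\|\nabla b\|\|\nabla w\|,&\|\nabla\mathcal Jg\|&\le\|g\|,
\end{align*}
where each norm stands for its supremum over the interval.
\end{lem}

\begin{proof}
Let $\psi=e^{sA}\phi$ with $\|\phi\|=1$. Then $\|\psi\|_{H^1}\lesssim s^{-1/2}$ and $\|\psi\|_{H^2}\lesssim s^{-1}$. The Sobolev and Agmon inequalities give
\[
\|\nabla\psi\|_3+\|\psi\|_\infty+\|(-A)^{1/2}\psi\|_3\lesssim s^{-3/4}.
\]
By duality and $\|b\|_6\lesssim\|\nabla b\|$, the first three bounds hold with a constant $\lesssim\tau^{1/4}$ in place of $T/16$. The last holds with a constant $\lesssim\tau^{1/2}$. Take $\tau=T/\lceil KM^3\rceil$ with $K=K(\Omega)$ large.
\end{proof}

Let $t_k:=k\tau$. The observer is given readings $y_k$ of $Cu(t_k)$ and a model $\hat f$ of the force, locally bounded in $H$. The set $\B$ is convex and compact in $H$. We write $\Pi$ for the nearest-point projection of $H$ on to $\B$, which is non-expansive. The algorithm is a moving horizon estimator \cite{RRM} in which the model residual is measured in a norm of $L^1$ type. Penalties of this type appear in variational data assimilation in \cite{FNB}.

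\begin{alg}[Observer]\label{alg:obs}
Choose any continuous $\hat u:[0,T)\to H$ with values in $\B$. At each time $t_k\ge T$:
\begin{enumerate}
\item Find $\lambda\ge0$ and a continuous $v:[t_k-T,t_k]\to H$, with values in $\B$, that solve the convex program
\begin{align*}
\mathrm{minimize}\quad&\lambda\\
\mathrm{subject\ to}\quad&\|v-\hat u\|\le\lambda&&\text{on }[t_k-T,t_k),\\
&T\|\dot v-Av-N(\hat u)v-\hat f\|_*\le\lambda&&\text{a.e.\ on }[t_k-T,t_k),\\
&16\,|Cv(t_k)-y_k|\le\lambda .
\end{align*}
\item Solve $\dot z=Az+N(\Pi z)\Pi z+\hat f$ with $z(t_k)=v(t_k)$, and set $\hat u:=\Pi z$ on $[t_k,t_{k+1})$.
\end{enumerate}
\end{alg}

\begin{thm}[Global Observer Convergence]\label{thm:obs}
Algorithm \ref{alg:obs} is well defined and uses $p\lesssim\eta^{-3}$ sensors. Let $u$ be admissible, and put
\[
E:=\sup_{[0,T)}\|u-\hat u\|,\qquad\mathcal D:=\sup_k|y_k-Cu(t_k)|+T\sup_t\|f-\hat f\|.
\]
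Then, for any choice of minimizers,
\begin{equation}\label{iss}
\|u(t)-\hat u(t)\|\le2^{(1-Mt)/2}E+26\,\mathcal D,\qquad t\ge0 .
\end{equation}
\end{thm}

\begin{proof}
The choice $v=0$ is feasible for large $\lambda$. A minimizing sequence is uniformly Lipschitz in $D(A)'$ and takes values in the compact set $\B$. A subsequence therefore converges uniformly in $H$, and its residuals converge weakly-$*$. The constraints pass to the limit, so a minimizer exists. Step 2 has a unique solution by Lemma \ref{lem:short} and the contraction principle.

Let $E_k:=\sup_{[t_k-T,t_k)}\|u-\hat u\|$ and $\bar\lambda:=E_k+16\mathcal D$. The residual of the true flow is $N(u-\hat u)u+f-\hat f$, whose $\|\cdot\|_*$ norm is at most $M(E_k+\mathcal D)$. Hence $(\bar\lambda,u)$ is feasible, and a minimizer has $\lambda\le\bar\lambda$.

The difference $w=u-v$ solves \eqref{oseen} with $b=\hat u$, and
\[
\|w\|\le2\bar\lambda,\qquad T\|g\|_*\le2\bar\lambda,\qquad|Cw(t_k)|\le\mathcal D+\bar\lambda/16 .
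\]
By \eqref{squeeze},
\[
\|w(t_k)\|\le2\mathcal D+\bigl(\tfrac18+\tfrac6{100}\bigr)\bar\lambda\le\tfrac14E_k+6\mathcal D .
\]
Next, $N(u)u-N(\Pi z)\Pi z=N(u-\Pi z)u+N(\Pi z)(u-\Pi z)$ and $\|u-\Pi z\|\le\|u-z\|$. Duhamel's formula and Lemma \ref{lem:short} give, on $[t_k,t_{k+1})$,
\begin{equation}\label{step}
\|u-\hat u\|\le\|u-z\|\le2\|w(t_k)\|+\mathcal D\le\tfrac12E_k+13\mathcal D .
\end{equation}
The bound \eqref{iss} is clear for $t<T$. If it holds for $t<t_k$, then $E_k\le2^{1-Mt_k/2}E+26\mathcal D$. The right side of \eqref{step} is then at most $2^{-Mt_k/2}E+26\mathcal D$. Since $\tau\le T$, this gives \eqref{iss} for $t<t_{k+1}$.
\end{proof}

\begin{rem}\label{rem:causal}
The proof of \eqref{iss} at time $t$ uses the flow and the data only on $[0,t]$. No bound on the size of $f$ enters. The program in Step 1 is posed in a function space, and its discretization is not analysed here.
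\end{rem}

\subsection{Locally stabilizing controllers}

Now let $u$ be an admissible reference flow, and use the sensor fields as actuators. With a control $c(t)\in\R^p$ and a disturbance $d(t)\in H$, the deviation $w$ of the controlled flow from $u$ satisfies
\begin{equation}\label{plant}
\dot w=A_{u(t)}w+N(w)w+C^*c+d .
\end{equation}
In this subsection, $K_M$ denotes constants that depend on $\Omega$ and $M$ but not on $u$. The next lemma rests on the usual duality between observability and stabilization, as in \cite{BRS}.

\begin{lem}\label{lem:plan}
For every $s_0\ge0$ and $x\in H$ there is a control $c$ on $[s_0,\infty)$ such that the solution of $\dot z=A_uz+C^*c$, $z(s_0)=x$, satisfies
\begin{equation}\label{plan}
\int_{s_0}^\infty\|z\|\,dt\le16T\|x\|,\qquad\|z(t)\|+\|C^*c(t)\|\le K_Me^{-M(t-s_0)}\|x\|.
\end{equation}
\end{lem}

\begin{proof}
Let $g:[s_0,\infty)\to H$ be continuous with compact support. Let $\psi$ be the solution, vanishing for large $t$, of
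\[
-\dot\psi=A_u^*\psi+g=A\psi+N(-u)\psi-\PP(\nabla u)^\top\psi+g .
\]
This equation and the equation for $z$ have unique variational solutions, because $u$ is bounded in $V$. In reversed time $\psi$ solves \eqref{oseen} with $b=-u$ and a source of $\|\cdot\|_*$ norm at most $M\|\psi\|+\|g\|$.

Given $t\ge s_0$, choose $t'\in[t,t+\tau]$ at which $|C\psi|$ does not exceed its mean over that interval. Lemma \ref{lem:short} and \eqref{squeeze} give
\begin{align*}
\|\psi(t)\|&\le2\|\psi(t')\|+T\sup_{[t,t']}\|g\|\\
&\le\frac4\tau\int_t^{t+\tau}|C\psi|+0.06\sup_{[t,t+2T]}\|\psi\|+1.02\,T\sup_{[t,t+2T]}\|g\|.
\end{align*}
Multiply by $\varpi(t):=e^{-M(t-s_0)}$ and take the supremum over $t$. Since $0.06\,e^2<\frac12$,
\[
\|\psi(s_0)\|\le16T\sup_t\varpi\|g\|+\frac{60}\tau\int_{s_0}^\infty\varpi|C\psi|\,dt .
\]
Regard the right side as a norm of the pair $(g,C\psi)$. By the Hahn--Banach theorem, the functional $(g,C\psi)\mapsto\ip x{\psi(s_0)}$ extends with norm at most $\|x\|$ to all pairs $(g,\xi)$ with $\xi\in L^1(\varpi\,dt)^p$.

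On pairs $(0,\xi)$ the extension has the form $-\int c\cdot\xi\,dt$, where $\|C^*c\|\le K_M\varpi\|x\|$. On pairs $(g,0)$ it therefore equals
\[
\ip x{\psi(s_0)}+\int c\cdot C\psi\,dt=\int\ip zg\,dt .
\]
Since $g$ is arbitrary, $\int\varpi^{-1}\|z\|\,dt\le16T\|x\|$.

Finally, Lemma \ref{lem:short} gives $\|z(t)\|\le2\|z(t')\|+2\int_{t'}^t\|C^*c\|$ when $0\le t-t'\le\tau$. Averaging over $t'$, or taking $t'=s_0$ if $t\le s_0+\tau$, proves the pointwise bound.
\end{proof}

Finding a pair $(z,c)$ that satisfies \eqref{plan} is a convex feasibility problem. The controller superposes such pairs, one for each unexpected change of the state, in the manner of disturbance feedback \cite{GKM}.

\begin{alg}[Controller]\label{alg:ctrl}
At each time $t_k\ge0$, given an estimate $\tilde w_k\in H$ of $w(t_k)$:
\begin{enumerate}
\item Set $x_k:=\tilde w_k-\sum_{j<k}z_j(t_k)$.
\item Find $(z_k,c_k)$ as in Lemma \ref{lem:plan}, with $s_0=t_k$ and $x=x_k$.
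\item Apply $c=\sum_{j\le k}c_j$ on $[t_k,t_{k+1})$.
\end{enumerate}
\end{alg}

\begin{thm}[Local Stabilization]\label{thm:ctrl}
There is $r=r(\Omega,M)>0$ such that the following holds for every admissible $u$, whenever $\epsilon:=\|\nabla w(0)\|+\sup\|d\|\le r$.
\begin{enumerate}
\item[(i)] With $\tilde w_k=w(t_k)$, the closed loop has a global solution, $\sup\|\nabla w\|\le K_M\epsilon$, and
\begin{equation}\label{l1gain}
\int_0^\infty\|w\|\,dt\le51\,T\Bigl(\|w(0)\|+\int_0^\infty\|d\|\,dt\Bigr).
\end{equation}
If $d=0$, then $\|w(t)\|\le K_Me^{-Mt/4}\epsilon$.
\item[(ii)] Suppose that $u$ takes values in $\frac12\B$ and $d=0$. Run Algorithm \ref{alg:obs} with $y_k=C(u+w)(t_k)$, $\hat f=f+C^*c$ and $\hat u=u$ on $[0,T)$, and take $\tilde w_k=\hat u(t_k)-u(t_k)$. Then the closed loop again has a global solution with $\|w(t)\|\le K_Me^{-Mt/4}\epsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
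Let $I_k:=[t_k,t_{k+1}]$, and define
\[
\nu_k:=\|\tilde w_k-w(t_k)\|,\quad d_k:=\int_{I_k}\|d\|,\quad W_k:=\sup_{I_k}\|w\|,\quad R_k:=\sup_{I_k}\Bigl\|w-\sum_{j\le k}z_j\Bigr\|.
\]
Suppose that the solution exists on $[0,t_n]$ with $\|\nabla w\|\le\kappa$, where $\kappa\le\frac12$ is chosen below. On $I_k$, the difference in $R_k$ solves the linearized equation with source $N(w)w+d$. For $k<n$, Lemma \ref{lem:short} and \eqref{plan} give
\begin{gather*}
R_k\le2\nu_k+2d_k+\kappa W_k,\qquad W_k\le R_k+K_M\sum_{j\le k}e^{-M(t_k-t_j)}\|x_j\|,\\
\|x_0\|\le\|w(0)\|+\nu_0,\qquad\|x_{k+1}\|\le R_k+\nu_{k+1}.
\end{gather*}
Let $\|\cdot\|_\natural$ be any of three norms on sequences indexed by $k<n$: the $\ell^1$ norm, the $\ell^\infty$ norm, or the $\ell^\infty$ norm with weight $e^{Mt_k/4}$. The shift and the convolution above are bounded in each, uniformly in $n$. Thus
\begin{equation}\label{seq1}
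\|W\|_\natural\le K_M\bigl(\|w(0)\|+\|R\|_\natural+\|\nu\|_\natural\bigr).
\end{equation}
Choose $\kappa$ with $\kappa K_M\le\frac14$ for this constant. Then
\begin{equation}\label{seq2}
\|R\|_\natural\le\|w(0)\|+3\|\nu\|_\natural+3\|(d_k)\|_\natural .
\end{equation}

To continue the solution, let $F_k:=\sup_{I_k}\|C^*c+d\|$. If $\|\nabla w(t_k)\|+F_k\le\frac12$, Lemma \ref{lem:short} and the contraction principle in $C(I_k;V)$ give a solution on $I_k$ with
\begin{equation}\label{H1}
\begin{aligned}
\sup_{I_k}\|\nabla w\|&\le2\|\nabla w(t_k)\|+2F_k,\\
\|\nabla w(t_{k+1})\|&\le\tfrac12\|\nabla w(t_k)\|+\tau^{-1/2}\|w(t_k)\|+2F_k .
\end{aligned}
\end{equation}
Assume that $\nu_k\le K_Me^{-Mt_k/4}\epsilon$ for $k\le n$. The $\ell^\infty$ case of \eqref{seq1} and \eqref{seq2} bounds $\|w(t_k)\|$, $\|x_k\|$ and hence $F_k$ by $K_M\epsilon$ for $k\le n$. By \eqref{H1}, the solution extends to $t_{n+1}$ with $\|\nabla w\|\le K_M\epsilon$, where $K_M$ does not depend on $n$. For small $r$ this is at most $\kappa$, which closes the induction. When $d=0$, the weighted norm gives the exponential decay.

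In case (i), $\nu_k=0$, so the assumption on $\nu_k$ holds. Moreover,
\[
\int_0^\infty\|w\|\,dt\le\tau\sum R_k+16T\sum\|x_k\|\le16T\|w(0)\|+17T\sum R_k ,
\]
and the $\ell^1$ case of \eqref{seq2} gives \eqref{l1gain}.

In case (ii), the control vanishes on $[0,T)$. Iterating the first line of \eqref{H1} gives $\|\nabla w\|\le K_M\epsilon$ on $[0,T]$, if $r$ is small. The controlled flow $u+w$ lies in $\B$ on $[0,t_n]$, because $\kappa\le M/2$. Theorem \ref{thm:obs} and Remark \ref{rem:causal} give $\nu_k\le K_M2^{-Mt_k/2}\epsilon$ for $k\le n$, which implies the assumption on $\nu_k$.
\end{proof}

\section{Examples}

Two families of flows are constructed. The first shows that the number of sensors and actuators in Section 2 cannot be reduced in order. The second shows that linear output injection certified by energy cannot attain that number. Throughout this section $p\ge1$ and $C$ is arbitrary.

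\subsection{An array of unstable cells}\label{sec:cells}

A linear map $C:H\to\R^p$ \emph{admits estimation with gain $\Gamma$} if some rule produces $\hat u$ from $\hat f$ and the whole noise-free output $(Cu(t))_{t\ge0}$ so that
\[
\limsup_{t\to\infty}\|u(t)-\hat u(t)\|\le\Gamma T\sup_t\|f-\hat f\|
\]
for every admissible flow and every $\hat f$. The rule need not be causal or continuous, and no rate of convergence is required.

A linear map $B:\R^p\to H$ \emph{admits control with gain $\Gamma$} if the following holds for every admissible $u$ and every $x\in V$. For all small $\epsilon>0$, equation \eqref{plant}, with $B$ in place of $C^*$, $d=0$ and $w(0)=\epsilon x$, has a controlled solution with $\int_0^\infty\|w\|\,dt\le\Gamma T\|w(0)\|$. Moreover, $\sup_t\|w\|\to0$ as $\epsilon\to0$.

Theorems \ref{thm:obs} and \ref{thm:ctrl} achieve the gains $26$ and $51$, respectively. For the converse we use exact wave solutions on linear flows \cite{CC}, whose parametric growth underlies the elliptical instability \cite{Bay}. To treat $A_m$ and $A_{-m}^*$ together, let $S^\sharp$ denote either $S$ for every matrix $S$, or $-S^\top$ for every matrix $S$.

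\begin{lem}\label{lem:cell}
There is an absolute constant $K_0\ge1$ with the following property. For each $\omega\ge1$ and every sufficiently large integer $R$, there are divergence-free fields $m,\zeta$ supported in $B_R(0)$, with a common period $2s_*$ in time, such that:
\begin{enumerate}
\item[(i)] $m$ is smooth and $|\nabla m|\le K_0$;
\item[(ii)] $\zeta$ is Lipschitz in time, with values in a space of dimension at most $R^2$ of divergence-free fields in $C_c^\infty(B_R(0))^3$;
\item[(iii)] $\zeta(0)=0$ and $\|\zeta(s_*)\|>R^\omega$;
\item[(iv)] $\partial_t\zeta-\Delta\zeta+(m\cdot\nabla)\zeta+(\nabla m)^\sharp\zeta+\nabla\pi=g$, where $\pi,g$ are supported in $B_R(0)$ and $\sup_t\|g\|\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Lambda:=\operatorname{diag}(3,-3,0)$. Let $Q=e^J$ be the rotation through $45^\circ$ about $\boldsymbol e_3$, where $J$ is skew and $J\boldsymbol e_3=0$. Put
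\[
S_1=\Lambda,\qquad S_2=J,\qquad S_3=-Q\Lambda Q^{-1},\qquad S_4=-J .
\]
On $[i-1,i]$, $1\le i\le4$, let $S(t):=\varphi(t-i+1)S_i$, where $\varphi\in C_c^\infty(0,1)$ is fixed and has integral one.

For $m=S(t)x$, the wave $\xi(t)e^{\mathrm ik(t)\cdot x}$ solves the equation in (iv), with $g=0$ and a suitable pressure, if
\[
\dot k=-S^\top k,\qquad\dot\xi=-|k|^2\xi-S^\sharp\xi+|k|^{-2}\bigl(k\cdot(S+S^\sharp)\xi\bigr)k .
\]
These equations imply $\frac d{dt}(k\cdot\xi)=-|k|^2\,k\cdot\xi$. Since $e^{S_4}e^{S_3}e^{S_2}e^{S_1}=I$, every wavevector returns to its initial value $k_0$ at $t=4$. For $k_0=\boldsymbol e_3$ the wavevector is constant. Using $Q^2\Lambda Q^{-2}=-\Lambda$, the map $\xi(0)\mapsto\xi(4)$ is then
\[
e^{-4}Q^2e^{\pm\Lambda}Q^{-2}e^{\mp\Lambda}=e^{-4}e^{\mp2\Lambda},
\]
with the upper signs when $S^\sharp=S$. Its eigenvalues are $e^2$, $e^{-4}$ and $e^{-10}$.

Hence, for $k_0$ in a small neighbourhood of $\boldsymbol e_3$ on which $|k_0|^2\ge\frac34$, the map has a simple eigenvalue $\lambda(k_0)\in[7,8]$ with a smooth real unit eigenvector. This eigenvector is orthogonal to $k_0$, because $k\cdot\xi$ cannot grow.

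Let $n:=\lceil(\omega+1)\log_7R\rceil$ and $s_*:=4n$. Repeat the cycle $n$ times on $[0,4n]$, and set $S=0$ on $[4n,8n]$. Start each wave at its eigenvector, superpose the waves with a fixed smooth non-zero weight compactly supported in the neighbourhood, and take the real part. The resulting solution $Z$ satisfies
\[
\|Z(4n)\|\gtrsim7^n,\qquad\|Z(t)\|\lesssim1\quad\text{on }[0,1]\cup[8n-1,8n],
\]
the latter because $8e^{-3}<1$.

The wavevectors stay in a fixed annulus. Derivatives in $k_0$ of the factors $\lambda(k_0)^i$, $i\le n$, and $e^{-|k_0|^2(t-4n)}$ cost only powers of $n$. So each Schwartz seminorm of each time derivative of $Z$, of its pressure $\pi_Z$, and of its potential $\Psi:=\curl(-\Delta)^{-1}Z$ is $O(9^n)=O(R^{2\omega+2})$.

Take $\chi\in C_c^\infty(B_1(0))$ equal to one on $B_{1/2}(0)$. Take a smooth $\vartheta(t)$ that vanishes near $0$ and $8n$, equals one on $[1,8n-1]$, and has derivatives bounded independently of $n$. Define
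\[
m:=-\tfrac13\curl\bigl(\chi(x/R)\,x\times Sx\bigr),\qquad\tilde\zeta:=\vartheta\curl\bigl(\chi(2x/R)\Psi\bigr),\qquad\pi:=\vartheta\chi(2x/R)\pi_Z .
\]
Then (i) holds, and $m=Sx$ on the support of $\tilde\zeta$. Fix an integer $j\ge2\omega+2$. The residual of $\tilde\zeta$ in (iv) equals $\vartheta'Z$ on $B_{R/4}(0)$, and has $L^2$ norm $O(R^{2\omega+2-j})$ elsewhere.

On each time interval $[i/R,(i+1)/R]$, replace $\tilde\zeta$ by its polynomial interpolant of degree $j$ at equally spaced nodes that include the end points. This changes the residual by $O(R^{2\omega+2-j})$. The total residual is therefore bounded by a constant depending only on $\omega$. Divide the interpolant and $\pi$ by this constant, call the resulting field $\zeta$, and extend everything periodically.

The values of $\zeta$ lie in the span of its $8njR+1$ nodal values, which gives (ii) for large $R$. The times $0$ and $s_*$ are nodes and $7^n\ge R^{\omega+1}$, which gives (iii) for large $R$.
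\end{proof}

\begin{thm}\label{thm:lower}
For every $\epsilon>0$ there is $c_\epsilon=c_\epsilon(\Omega)>0$ with the following property. If $C:H\to\R^p$ admits estimation with gain $\Gamma\ge1$, or $B:\R^p\to H$ admits control with gain $\Gamma\ge1$, then
\[
p\ge c_\epsilon\,\Gamma^{-\epsilon}\eta^{-3}.
\]
\end{thm}

\begin{proof}
For estimation take $S^\sharp=S$. For control take $S^\sharp=-S^\top$ and $C:=B^*$. Let $\omega:=\max(1,5/\epsilon)$, and let $R$ be the least integer allowed in Lemma \ref{lem:cell} with $R^\omega\ge\Gamma$. Put $\ell^2:=2K_0T$, and place the largest possible number $n$ of disjoint balls $B_{R\ell}(x_i)$ in $\Omega$. Then $n+1\gtrsim(R\ell)^{-3}$. It suffices to show that $n\le pR^2$, since then $p\gtrsim R^{-5}M^{3/2}$.

Suppose that $n>pR^2$, and define
\[
\bar m:=\sum_i\ell^{-1}m\Bigl(\frac t{\ell^2},\frac{x-x_i}\ell\Bigr),\qquad\bar\zeta:=\sum_i\mu_i\,\zeta\Bigl(\frac t{\ell^2},\frac{x-x_i}\ell\Bigr).
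\]
By (i), $\|\nabla\bar m\|\le M/2$. By (ii), requiring $C\bar\zeta(t)=0$ for all $t$ imposes at most $pR^2$ linear conditions on $\mu\in\R^n$. Choose a non-zero solution, so small that $\|\nabla\bar\zeta\|\le M/2$. Let $\bar g$ be the projection on to $H$ of the residual of $\bar\zeta$, and let $t_*:=\ell^2s_*$. By (iii) and (iv),
\begin{equation}\label{violate}
\|\bar\zeta(t_*)\|>R^\omega\ell^{3/2}\|\mu\|_{\ell^2}\ge\Gamma\ell^2\sup\|\bar g\|\ge\Gamma T\sup\|\bar g\|.
\end{equation}

\emph{Estimation.} We use the observation of \cite{WG} that the difference of two solutions obeys the linearization at their midpoint. The fields $\bar m\pm\bar\zeta$ are admissible flows with forces $\hat f\pm\bar g$, where
\[
\hat f:=\partial_t\bar m-A\bar m-N(\bar m)\bar m-N(\bar\zeta)\bar\zeta .
\]
They have the same output, so with the model $\hat f$ they receive the same estimate. The triangle inequality gives $\limsup\|\bar\zeta(t)\|\le\Gamma T\sup\|\bar g\|$. As $\bar\zeta$ is periodic, this contradicts \eqref{violate}.

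\emph{Control.} The field $u(t):=-\bar m(t_*-t)$ is an admissible flow, with force defined by \eqref{sys}. The field $\psi(t):=\bar\zeta(t_*-t)$ satisfies $-\dot\psi=A_u^*\psi+\bar g(t_*-t)$, $B^*\psi=0$ and $\psi(t_*)=0$. Whatever the control,
\[
\ip{w(0)}{\psi(0)}=\int_0^{t_*}\bigl(\ip w{\bar g(t_*-t)}-\ip w{(w\cdot\nabla)\psi}\bigr)dt .
\]
Take $w(0)$ to be a positive multiple of $\psi(0)$, and let the multiple tend to zero. The right side is at most $(\sup\|\bar g\|+o(1))\,\Gamma T\|w(0)\|$. Hence $\|\psi(0)\|\le\Gamma T\sup\|\bar g\|$, which again contradicts \eqref{violate}.
\end{proof}

\begin{rem}
For each fixed $\Gamma\ge51$, the least number of sensors and the least number of actuators are thus both of exact order $\eta^{-3}$ as $M\to\infty$. The exponent $3$ remains optimal if $\Gamma$ may grow like any power of $M$, so it does not depend on the factor $T$ used to normalize the gain. The examples use time-dependent forces with small-scale structure. No lower bound is claimed for one prescribed force, or when no robustness is required.
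\end{rem}

\subsection{An isolated eddy}

The global convergence condition of \cite{WG}, with the energy of the error as Lyapunov function, requires a gain $L$ such that
\begin{equation}\label{lmi}
\ip\zeta{(A_b+LC)\zeta}\le0,\qquad b\in\B,\ \zeta\in V .
\end{equation}

\begin{prop}
If linear maps $C:H\to\R^p$ and $L:\R^p\to H$ satisfy \eqref{lmi}, then $p\gtrsim M^6=\eta^{-12}$.
\end{prop}

\begin{proof}
Fix a non-zero divergence-free $\zeta_0\in C_c^\infty(B_{1/2}(0))^3$ with zero first component. Fix also a divergence-free $b_0\in C_c^\infty(B_1(0))^3$ with $\|\nabla b_0\|=1$ and with Jacobian equal to a positive multiple of $\operatorname{diag}(2,-1,-1)$ on $B_{1/2}(0)$. Let $\ell:=KM^{-2}$, and place the largest possible number $n$ of disjoint balls $B_\ell(x_i)$ in $\Omega$.

Suppose that $n\ge2p$. The vectors $\mu$ for which $\zeta:=\sum_j\mu_j\zeta_0((x-x_j)/\ell)$ lies in $\ker C$ form a subspace of dimension at least $n/2$. Its orthogonal projector has a diagonal entry of at least $\frac12$, say the $i$th. The $i$th column is then a non-zero $\mu$ in the subspace with $\mu_i^2\ge\frac12\sum_j\mu_j^2$. For $b:=M\ell^{-1/2}b_0((x-x_i)/\ell)\in\B$,
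\[
\ip\zeta{(A_b+LC)\zeta}=-\|\nabla\zeta\|^2-\ip\zeta{(\nabla b)\zeta}\ge\mu_i^2\,\ell\,\bigl(c_1M\ell^{1/2}-c_2\bigr),
\]
with absolute constants $c_1,c_2>0$. For a large absolute $K$ this is positive, contrary to \eqref{lmi}. Hence $2p\ge n+1\gtrsim\ell^{-3}$.
\end{proof}

\section{Conclusions}

For three-dimensional flows with no-slip walls and a bounded spatially averaged dissipation rate, the Landau--Lifshitz number $\eta^{-3}$ is, up to constants, the number of fixed linear sensors needed for estimation with bounded gain. It is also the number of fixed actuators needed for local stabilization with bounded gain. Both are attained by designs based on convex programs, and the observer converges globally. It remains open whether the same count can be reached with spatially localized devices, and whether the controller can be made to work for large deviations.

\begin{thebibliography}{99}\small
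\bibitem{AOT} A. Azouani, E. Olson and E. S. Titi, Continuous data assimilation using general interpolant observables, \emph{J. Nonlinear Sci.} 24 (2014).
\bibitem{BRS} V. Barbu, S. S. Rodrigues and A. Shirikyan, Internal exponential stabilization to a nonstationary solution for 3D Navier--Stokes equations, \emph{SIAM J. Control Optim.} 49 (2011).
\bibitem{Bay} B. J. Bayly, Three-dimensional instability of elliptical flow, \emph{Phys. Rev. Lett.} 57 (1986).
\bibitem{BP} A. Biswas and R. Price, Continuous data assimilation for the three dimensional Navier--Stokes equations, arXiv:2003.01329.
\bibitem{CT} E. Cand\`es and T. Tao, Near optimal signal recovery from random projections: universal encoding strategies?, arXiv:math/0410542.
\bibitem{CD} A. Cheskidov and M. Dai, Kolmogorov's dissipation number and the number of degrees of freedom for the 3D Navier--Stokes equations, arXiv:1510.00379.
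\bibitem{CDK} A. Cheskidov, M. Dai and L. Kavlie, Determining modes for the 3D Navier--Stokes equations, arXiv:1507.05908.
\bibitem{CDT} P. Constantin, C. R. Doering and E. S. Titi, Rigorous estimates of small scales in turbulent flows, \emph{J. Math. Phys.} 37 (1996).
\bibitem{CFMT} P. Constantin, C. Foias, O. P. Manley and R. Temam, Determining modes and fractal dimension of turbulent flows, \emph{J. Fluid Mech.} 150 (1985).
\bibitem{CC} A. D. D. Craik and W. O. Criminale, Evolution of wavelike disturbances in shear flows: a class of exact solutions of the Navier--Stokes equations, \emph{Proc. R. Soc. Lond. A} 406 (1986).
\bibitem{DL} R. J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989).
\bibitem{Don} D. L. Donoho, Compressed sensing, \emph{IEEE Trans. Inform. Theory} 52 (2006).
\bibitem{FP} C. Foias and G. Prodi, Sur le comportement global des solutions non-stationnaires des \'equations de Navier--Stokes en dimension 2, \emph{Rend. Sem. Mat. Univ. Padova} 39 (1967).
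\bibitem{FNB} M. A. Freitag, N. K. Nichols and C. J. Budd, Resolution of sharp fronts in the presence of model error in variational data assimilation, \emph{Q. J. R. Meteorol. Soc.} 139 (2013).
\bibitem{Galdi} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.
\bibitem{GG} A. Yu. Garnaev and E. D. Gluskin, On widths of the Euclidean ball, \emph{Soviet Math. Dokl.} 30 (1984).
\bibitem{GibT} J. D. Gibbon and E. S. Titi, Attractor dimension and small length scale estimates for the three-dimensional Navier--Stokes equations, \emph{Nonlinearity} 10 (1997).
\bibitem{Giga} Y. Giga, Analyticity of the semigroup generated by the Stokes operator in $L_r$ spaces, \emph{Math. Z.} 178 (1981).
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
\bibitem{GKM} P. J. Goulart, E. C. Kerrigan and J. M. Maciejowski, Optimization over state feedback policies for robust control with constraints, \emph{Automatica} 42 (2006).
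\bibitem{HT} M. Holst and E. S. Titi, Determining projections and functionals for weak solutions of the Navier--Stokes equations, arXiv:1001.1357.
\bibitem{Kas} B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, \emph{Math. USSR Izv.} 11 (1977).
\bibitem{LL} L. D. Landau and E. M. Lifshitz, \emph{Fluid Mechanics}, Pergamon, 1959.
\bibitem{Semi} \emph{Optimal numbers of actuators and outputs for semiglobal stabilization of the three-dimensional Navier--Stokes equations}, arXiv:2612.44243.
\bibitem{OW} D. E. Ozan and A. Wynn, A sliding mode observer perspective on chaos synchronisation of turbulent flows, arXiv:2611.27568.
\bibitem{RRM} C. V. Rao, J. B. Rawlings and D. Q. Mayne, Constrained state estimation for nonlinear discrete-time systems: stability and moving horizon approximations, \emph{IEEE Trans. Automat. Control} 48 (2003).
\bibitem{WG} A. Wynn and P. Goulart, Observer design for systems with an energy-preserving non-linearity, arXiv:1202.1411.
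\end{thebibliography}

\end{document}
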